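\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Qs}{Q^{\star}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\KL}{\operatorname{KL}}
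\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Offline Reinforcement Learning:\\ Necessary and Sufficient Conditions for Value Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Foster, Krishnamurthy, Simchi-Levi and Xu (2022) proved that realizability and concentrability do not suffice for sample-efficient offline reinforcement learning, and asked for a sharp, distribution-dependent characterization of what does. We give such a characterization. The learner knows a finite class $\cF$ containing $\Qs$ and an \emph{arbitrary} family of dynamics and data distributions. Rewards are noisy and otherwise unknown. Suppose the dynamics in the family share some noise, such as a constant chance of resetting or staying in place. Then the minimax sample complexity of any task determined by $\Qs$ is, up to constants and a factor $\log|\cF|$, the least $m$ for which $m$ reward-free transitions suffice to predict the Bellman error of each wrong candidate better than the zero function does, by $1/m$ in square loss. The number of states does not enter.

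It follows that minimax Bellman residual methods, with a suitable class of critics, match every algorithm up to a square and logarithmic factors. We also identify the weakest representation condition under which concentrability suffices, and prove that approximate Bellman completeness is \emph{necessary} for controlling Bellman error under all data distributions. Without shared noise, the characterization holds up to a square for algorithms that must abstain rather than err when their prior knowledge is wrong.
\end{abstract}

\section{Introduction}

In offline reinforcement learning, a learner must evaluate or choose a policy from a fixed log of transitions. When the state space is large, the standard approach is to search a class $\cF$ of candidate value functions. In regression it would be enough for $\cF$ to contain the truth. \citet{CJ19} conjectured that offline RL needs more, even when the data cover every reachable state. \citet{FKSX22} proved this: with only two candidates, the sample complexity can grow polynomially with the number of states.

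What else is needed? The literature offers a list. One can assume Bellman completeness \citep{ASM08,MS08,CJ19}, a class containing the relevant density ratios \citep{UHJ20,XJ20}, or a stronger form of coverage \citep{XJ21}. These are sufficient conditions. A hard family of MDPs shows that they cannot simply be deleted, but it says little about conditions that are not on the list. \citet{FKSX22} therefore closed by asking for a sharp, distribution-dependent characterization of the sample complexity that accounts for both the positive and the negative results.

\paragraph{Contributions.}
We show that offline value function approximation is equivalent to a supervised problem, the \emph{weak} prediction of Bellman errors. The equivalence allows any prior knowledge about the dynamics and the data distribution, subject to an overlap condition that excludes unknown deterministic dynamics. It thus turns every sufficient condition of this kind, known or not, into a statement about regression. Boosting the weak predictors then gives necessary conditions of a familiar form: a one-sided version of completeness under concentrability, and completeness itself when the data distribution is unrestricted.

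\subsection{Offline Reinforcement Learning Setting}

\paragraph{Markov decision processes.}
The state and action spaces $\cS$ and $\cA$ are finite but arbitrarily large. We write $x=(s,a)\in\cX=\cS\times\cA$. The discount $\gamma\in(0,1)$ and initial distribution $d_0$ are known. From $x$, the next state is $s'\sim P(\cdot\mid x)$, and the reward $r$ is drawn from a law that may depend on $(x,s')$. The expected discounted return of a policy $\pi$ is $J(\pi)$.

For $f:\cX\to\mathbb{R}$, let $V_f(s)=\max_a f(s,a)$, let $\pi_f$ be a greedy policy, and let $J_f=\E_{d_0}[V_f]$. The \emph{reward implied by $f$} is
\[
\rho_f(x,s')=f(x)-\gamma V_f(s').
\]
With $\cT$ the Bellman operator, the Bellman error is $(f-\cT f)(x)=\E[\rho_f-r\mid x]$. It vanishes everywhere exactly when $f=\Qs$. Replacing the maximum in $V_f$ by an average under a target policy gives policy evaluation, to which our theorems apply unchanged.

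\paragraph{Offline data and prior knowledge.}
The learner receives i.i.d.\ samples $(x,r,s')$ with $x\sim\mu$. We call $D=(P,\mu)$ a \emph{design}, and also write $D(x,s')=\mu(x)P(s'\mid x)$. A \emph{transition} is a draw $(x,s')\sim D$ without its reward. The learner knows a finite class $\cF$ and a family $\cD$ of designs. An \emph{instance over $\cD$} is a design in $\cD$ together with any reward law for which $\Qs\in\cF$.

Let $\bar d_P(x)$ be the supremum, over policies and time steps, of the probability of being at $x$. A design has \emph{concentrability} at most $C$ if $\mu\ge\bar d_P/C$. This is one of many restrictions that $\cD$ may encode. Others are tabular or low-rank structure, a model class, or a known $\mu$.

\paragraph{Tasks.}
A \emph{task} is a set of answers and a rule saying which answers are correct when $\Qs=f$. Examples are:
\begin{itemize}
\item \textbf{Value estimation.} Output a number within $\varepsilon$ of $J_f$.
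\item \textbf{Function estimation.} Output a function within $\varepsilon$ of $f$ in a given norm.
\item \textbf{Policy learning at a given state distribution $\nu$.} Output $\pi$ with $\E_{s\sim\nu,a\sim\pi(s)}[V_f(s)-f(s,a)]\le\varepsilon$. If $C\nu$ dominates every reachable state distribution, then $\pi$ is $C\varepsilon/(1-\gamma)$-optimal.
\end{itemize}
The minimax sample complexity $N_\delta(\cD)$ is the least $n\ge1$ for which some algorithm with $n$ samples is correct with probability at least $1-\delta$ on every instance over $\cD$.

A set $\cF'\subseteq\cF$ is \emph{$\delta$-solvable} if one distribution over answers is, for each $f\in\cF'$, correct with probability at least $1-\delta$. For value estimation and any $\delta<1/2$, this just says that the numbers $J_f$, $f\in\cF'$, lie within $2\varepsilon$ of each other.

\paragraph{Overlap and reward range.}
We use two conditions.
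\begin{itemize}
\item \textbf{Overlap.} The family has \emph{overlap} $\eta\in(0,1]$ if there is a kernel $P_0$ with $P(s'\mid x)\ge\eta P_0(s'\mid x)$ for all its dynamics $P$ and all $x,s'$. A pair $x$ is exempt if, for every $P$ in the family, $\E_P[\rho_f\mid x]$ is the same for all $f\in\cF$. Overlap holds if at each step the system resets, terminates or stays in place with probability at least $\eta$. It places no restriction on $\mu$.
\item \textbf{Reward range.} Rewards lie in $[-1,1]$, and $|\rho_f|\le\eta/8$ for all $f\in\cF$. The range is thus wide enough that boundedness alone excludes no candidate. If the candidates take values in $[0,(1-\gamma)^{-1}]$, this amounts to allowing rewards of size $8/(\eta(1-\gamma))$ and rescaling.
\end{itemize}
\citet{FKSX22} take rewards to be deterministic functions of $x$. Our upper bounds cover that case. Our lower bounds use the freedom to choose noisy rewards that depend on $s'$.

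\subsection{Main Results}

For an ordered pair $f,f'\in\cF$, put
\[
\Delta(x,s')=\rho_{f'}(x,s')-\rho_f(x,s'),\qquad b(x)=b^P_{f,f'}(x)=\E_P[\Delta\mid x].
\]
If $\Qs=f$, then $b=f'-\cT f'$ is the Bellman error of $f'$, whatever the reward law is. Every transition gives an unbiased label $\Delta$ for $b(x)$. A \emph{critic} is a function $g:\cX\to[-1,1]$. Its \emph{gain} is the amount by which it beats the zero predictor:
\[
\gain_D(g)=\E_D\big[\Delta^2-(\Delta-g(x))^2\big]=\|b\|_\mu^2-\|b-g\|_\mu^2 .
\]

\begin{definition}[Critic complexity]
A \emph{critic learner} of size $m$ is a deterministic map from a pair $(f,f')$ and $m$ transitions to a critic. It \emph{separates} $(f,f')$ on $D$ if its output has gain at least $1/m$ with probability at least $1/2$. The \emph{critic complexity} $K_\delta(\cD)$ is the least size of a learner such that, for all $D\in\cD$ and $f\in\cF$, the set
$\{f':(f,f')\text{ is not separated on }D\}$ is $\delta$-solvable.
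\end{definition}

The learner need not estimate $b$. It may explain a vanishing fraction of $\|b\|_\mu^2$.

\begin{theorem}[Main theorem]\label{thm:main}
For every class $\cF$, task, family $\cD$ with overlap $\eta$, and $\delta\in(0,1/3)$,
\[
N_{3\delta}(\cD)\lesssim K_\delta(\cD)\log(|\cF|/\delta)
\qquad\text{and}\qquad
N_\delta(\cD)\gtrsim\eta\,\delta\,K_{3\delta}(\cD).
\]
\end{theorem}

For value estimation, $K_\delta$ is the same number $K$ for all $\delta<1/2$. At constant confidence the theorem then reads
\[
\eta K\lesssim N\lesssim K\log(2|\cF|).
\]
The constants are absolute. In particular they do not depend on $|\cS|$, $|\cA|$, $\gamma$, $\varepsilon$ or the size of $\cD$. The lower bound is the main contribution: it extracts a critic learner from an arbitrary algorithm.

\paragraph{Fixed critic classes are universal.}
Most existing methods fix a class of critics in advance and discard a candidate when some critic detects its Bellman error. Let $L=1+\log(|\cS|^2|\cA|)$, the description length of a transition.

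\begin{corollary}\label{cor:fixed}
If $\cD$ has overlap $\eta$ and $n=N_\delta(\cD)$ is finite, there are $m=O(n/(\eta\delta))$ and critic classes $\cW_{f,f'}$ with $\log|\cW_{f,f'}|\le mL$ such that elimination with these classes (Lemma~\ref{lem:elim}) solves the task with error probability $5\delta$ from $O(m^2L+m\log(|\cF|/\delta))$ samples.
\end{corollary}

\paragraph{When do realizability and concentrability suffice?}
Let $\cP$ be a class of dynamics, and let $\cD_C$ consist of all $(P,\mu)$ with $P\in\cP$ and concentrability at most $C$. Put $\kappa_P=\sum_x\bar d_P(x)$, the coverability coefficient \citep{XFBJK23}. We may assume $\kappa_P\le C$, since otherwise no $\mu$ qualifies.

Say that \emph{$(d,\alpha)$-one-sided completeness} holds if, for each pair with $|J_f-J_{f'}|>2\varepsilon$, there is a class of at most $e^d$ critics that contains, for every $P\in\cP$, a critic $w$ with
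\begin{equation}\label{eq:onesided}
\frac1C\sum_x\bar d_P(x)\,w(x)b(x)+\Big(1-\frac{\kappa_P}{C}\Big)\min_{x\in\cX}w(x)b(x)\ \ge\ \alpha .
\end{equation}
The first term asks $w$ to find the sign of the Bellman error on some reachable pairs. The second penalizes a wrong sign at \emph{any} pair, reachable or not. The critic is free to output zero almost everywhere, so this is much less than completeness.

\begin{theorem}[The weakest condition under concentrability]\label{thm:conc}
Let $\cP$ have overlap $\eta$.
\begin{enumerate}
\item Under $(d,\alpha)$-one-sided completeness, $O((d+\log(2|\cF|))/\alpha^2)$ samples suffice to estimate the value within $2\varepsilon$ with probability $9/10$ on all instances over $\cD_C$.
\item If $n$ samples suffice to do so within $\varepsilon$, then one-sided completeness holds with $d=O((n/\eta)^3L^2)$ and $\alpha=\Omega(\eta/n)$.
\end{enumerate}
\end{theorem}

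\paragraph{Completeness is necessary for distribution-free guarantees.}
Completeness is normally used to build a confidence set whose members have small Bellman error, under any $\mu$. We show that nothing weaker gives this guarantee for classes with a bias term.

\begin{theorem}[Necessity of completeness]\label{thm:complete}
Let $\cP$ have overlap $\eta$. Let $\cF=\{f+j\varepsilon/(1-\gamma):f\in\cF_0,\ j\in\mathbb{Z},\ |j|\le k\}$, where $k\ge1$ and $k\varepsilon\ge\max_{f,f'\in\cF_0}\|\rho_f-\rho_{f'}\|_\infty$. Suppose that for every $P\in\cP$, every $\mu$ and every realizable reward law, an algorithm with $n$ samples returns a set $\widehat\cF$ such that
\[
\Qs\in\widehat\cF\subseteq\{f\in\cF:\|f-\cT f\|_\mu<\varepsilon\}
\]
with probability $9/10$. Then there is a class $\cG$ with $\log|\cG|=O(k(n/\eta)^3L^2+\log|\cF_0|)$ such that, in every MDP with dynamics in $\cP$ and $\Qs\in\cF_0$,
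\[
\max_{f\in\cF_0}\min_{g\in\cG}\|\cT f-g\|_\infty\le3\varepsilon .
\]
Conversely, any such $\cG$ gives such an algorithm, with $4\varepsilon$ in place of $\varepsilon$, from $O(\log(|\cF||\cG|)/\varepsilon^2)$ samples.
\end{theorem}

The conclusion is approximate completeness with a helper class, as assumed by \citet{CJ19}. Sup-norm covering numbers are governed by the fat-shattering dimension \citep{ABCH97}. So, up to polynomial factors, this guarantee is attainable exactly when the Bellman backups form a learnable class in the supervised sense.

\paragraph{A characterization without overlap.}
Theorem~\ref{thm:main} fails for deterministic dynamics (Section~\ref{sec:discussion}). But an algorithm that exploits determinism must take it on trust. Call an algorithm \emph{certified} if it may abstain, gives an incorrect answer with probability at most $\delta$ on \emph{every} instance with $\Qs\in\cF$, and gives a correct answer with probability at least $1-\delta$ on instances over $\cD$. Let $N^{\rm cert}_\delta(\cD)$ be the resulting sample complexity.

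\begin{theorem}[Certified algorithms]\label{thm:cert}
Let $|\rho_f|\le1/8$ for all $f\in\cF$. For every task, every $\delta\in(0,1/3)$ and \emph{every} family $\cD$,
\[
N^{\rm cert}_{3\delta}(\cD)\lesssim K_\delta(\cD)\log(|\cF|/\delta)
\qquad\text{and}\qquad
N^{\rm cert}_\delta(\cD)\gtrsim\delta\sqrt{K_{3\delta}(\cD)/L}.
\]
\end{theorem}

\subsection{Related Work}

\paragraph{Lower bounds.}
\citet{WFK21} and \citet{Zan21} give hard families for linear classes, and \citet{FKSX22} do so under concentrability. The closest earlier characterization is due to \citet{JRSW24}. They bound the sample complexity of policy evaluation above and below by the concentrability of a model in which states with equal candidate values are merged, and they prove hardness for trajectory data. Their lower bound passes to new MDPs with rich observations. It does not describe a given family of designs, or the effect of prior knowledge such as completeness. \citet{LSW26} prove hardness under partial coverage and split the problem into a decision part and an estimation part, with sufficient conditions for each. Our results supply necessary conditions for estimation.

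\paragraph{Upper bounds.}
Testing Bellman residuals against an auxiliary class goes back to \citet{ASM08}. \citet{ZW22} develop it for general test functions and show that it unifies completeness and density-ratio methods. Our upper bound is a version of this method with learned test functions, and we claim no novelty for it. Further sufficient conditions appear in \citet{Zan23} and \citet{LK26}, and for trajectory data in \citet{TWS24}.

\paragraph{Techniques.}
In econometric terms, $b$ plays the role of an optimal instrument \citep{Cha87}. \citet{MS22} find the threshold for consistent testing with many weak instruments in the linear model. Equivalences between refutation and learning are due to \citet{Vad17} and \citet{KL18}. In their setting the examples come with labels only, whereas here each reward arrives together with a next state. We remove that difficulty using the less noisy ordering of channels \citep{KM77}, its $\chi^2$ criterion \citep{MP18} and its tensorization \citep{PW17}. Theorem~\ref{thm:cert} uses the pinning argument of \citet{Mon08} and \citet{RT12}. Section~\ref{sec:rest} uses the minimax view of boosting \citep{FS96}. We prove the forms that we need.

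\subsection{Preliminaries}

Logarithms are natural. The symbols $\lesssim$, $O$ and $\Omega$ hide absolute constants. We write $\ip{g}{h}_\mu=\E_\mu[gh]$ and $\|g\|_\mu^2=\ip gg_\mu$. Mutual information is $I(\cdot\,;\cdot)$ and entropy is $H(\cdot)$. All priors are finitely supported. Since $\gain_D(g)=2\ip gb_\mu-\|g\|_\mu^2$, any function $w$ with $\|w\|_\mu>0$ satisfies
\begin{equation}\label{eq:scale}
\max_{\lambda\in\mathbb{R}}\gain_D(\lambda w)=\ip wb_\mu^2/\|w\|_\mu^2 .
\end{equation}
Clipping a function to $[-1,1]$ never lowers its gain.

\section{A Characterization of Offline Reinforcement Learning}

This section proves Theorem~\ref{thm:main} and Corollary~\ref{cor:fixed}, and then relates them to earlier results.

\subsection{Construction: Hidden Rewards and Labelled Points}\label{sec:construction}

The family $\cD$ is given, so we cannot design hard dynamics. We design only the rewards.

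\subsubsection{Two Instances for Every Design}

Fix a pair $(f,f')$. For $D=(P,\mu)\in\cD$ and $u\in\{0,1\}$, let $\cI^u(D)$ be the instance with design $D$ and rewards $r\in\{-1,1\}$ with
\begin{equation}\label{eq:reward}
\E[r\mid x,s']=\rho_f(x,s')+u\,b(x)\,\frac{P_0(s'\mid x)}{P(s'\mid x)} .
\end{equation}
At exempt pairs $b(x)=0$, and the second term is zero. Elsewhere $|b|\le\eta/4$ and the ratio is at most $1/\eta$. So the mean lies in $[-3/8,3/8]$.

Averaging over $s'$ gives $\E[r\mid x]=\E[\rho_f\mid x]+u\,b(x)$. Hence $\Qs=f$ in $\cI^0(D)$ and $\Qs=f'$ in $\cI^1(D)$. The two instances share their design, so they have identical coverage.

\subsubsection{Intuition Behind the Construction}

The instances differ only on the part of the transition that is drawn from $P_0$. On that part, the next state says nothing about $P$. In effect, a sample either teaches the learner about the dynamics or shows it a noisy copy of $u\,b(x)$, but not both. To learn $u$, the learner must check those noisy copies against a prediction of $b(x)$ made from other samples. That prediction is a critic.

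To make this precise, draw $D$ from a prior and draw $U$ uniformly from $\{0,1\}$, independently. Given $(D,U)$, consider three kinds of independent observations:
\begin{itemize}
\item an \emph{RL sample} $(x,r,s')$ from $\cI^U(D)$;
\item a \emph{transition} $(x,s')\sim D$;
\item a \emph{labelled point} $(x,\ell)$, where $x\sim\mu$ and $\ell\in\{-1,1\}$ has mean $U\,b(x)$.
\end{itemize}
There are two obstacles. First, the learner does not see which transitions came from $P_0$, so there is no evident way to simulate RL samples from the other two kinds. We compare their information content instead. Second, $\mu$ may depend on the unknown design, so the location $x$ of a labelled point can itself be informative. We neutralize this by first revealing a suitable number of transitions.

\subsection{Proof of Theorem \ref*{thm:main}}

The lower bound rests on the following statement about one pair $(f,f')$.

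\begin{proposition}[Tests yield critics]\label{prop:key}
Let $\cD'$ have overlap $\eta$. Suppose a test with $n$ samples from $\cI^u(D)$ finds $u$ with probability at least $9/10$, for all $D\in\cD'$ and $u\in\{0,1\}$. Then there is a critic learner that separates $(f,f')$ on every $D\in\cD'$, of a size $m=O(n/\eta)$ depending only on $n$ and $\eta$.
\end{proposition}

The proposition follows by chaining three lemmas, proved in Appendices~\ref{app:compare}--\ref{app:minimax}. For an integer $M$ and a random critic $\widehat g$, write
\begin{equation}\label{eq:YZ}
Y=M\ip{\widehat g}{b}_\mu,\qquad Z=M\|\widehat g\|_\mu^2 .
\end{equation}

\begin{lemma}\label{lem:compare}
Under the hypothesis of Proposition~\ref{prop:key}, let $M=\lceil256n/\eta\rceil$. For every prior on $\cD'$,
\begin{equation}\label{eq:info}
I(U;\ M\text{ transitions and }M\text{ labelled points})\ge1/4 .
\end{equation}
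\end{lemma}

\begin{lemma}\label{lem:predict}
If \eqref{eq:info} holds for a prior, then a randomized rule with $10M$ transitions outputs a critic such that, on average over the prior,
\begin{equation}\label{eq:moments}
\E Y\ge1/200\qquad\text{and}\qquad\E[Y^2+Z]\le26 .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:minimax}
Suppose that for every prior on $\cD'$ some randomized rule with $m_0$ transitions satisfies \eqref{eq:moments}. Then one deterministic rule with $O(m_0)$ transitions has gain $\Omega(1/M)$ with probability at least $1/2$ on every $D\in\cD'$.
\end{lemma}

\paragraph{Lower bound.}
Take an algorithm with $n=N_\delta(\cD)$ samples. The instance $\cI^0(D)$ depends on $f$ but not on $f'$. Let $q_{D,f}$ be the law of the algorithm's answer on it, and put
\[
\cD_{f,f'}=\{D\in\cD:\ q_{D,f}(\text{answers incorrect for }f')>2\delta\}.
\]
On $\cI^1(D)$, the answer is incorrect for $f'$ with probability at most $\delta$. Run the algorithm on $O(1/\delta)$ independent datasets, and declare $u=0$ if the fraction of such answers exceeds $3\delta/2$. By the Chernoff bound, this test meets the hypothesis of Proposition~\ref{prop:key} on $\cD_{f,f'}$.

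We obtain a learner of size $O(n/(\eta\delta))$ that separates each pair $(f,f')$ on all of $\cD_{f,f'}$. If $(f,f')$ is not separated on $D$, then $q_{D,f}$ is correct for $f'$ with probability at least $1-2\delta$. So the unseparated candidates form a $2\delta$-solvable set, and $K_{3\delta}\le K_{2\delta}\lesssim n/(\eta\delta)$.

\paragraph{Upper bound.}
We use a standard elimination step, proved in Appendix~\ref{app:elim}.

\begin{lemma}[Elimination]\label{lem:elim}
For each $f'\in\cF$, fix a list of at most $k$ critics. Draw $n\ge16\alpha^{-1}\log(2k|\cF|/\delta^2)$ samples from any instance with $\Qs\in\cF$. Eliminate $f'$ if some $g$ on its list has
\[
\sum_{i=1}^n\Big(g(x_i)\big(\rho_{f'}(x_i,s_i')-r_i\big)-\tfrac14g(x_i)^2\Big)\ge8\log(k/\delta).
\]
With probability at least $1-\delta$, $\Qs$ survives. With probability at least $1-\delta/2$, every $f'$ whose list contains a critic of gain at least $\alpha$ for the pair $(\Qs,f')$ is eliminated.
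\end{lemma}

Let $m=K_\delta(\cD)$. Run the critic learner for all pairs on each of $j=\lceil\log_2(2|\cF|/\delta)\rceil$ independent blocks of $m$ transitions. The list for $f'$ holds the $j|\cF|$ critics learned for the pairs $(f,f')$, $f\in\cF$. With probability at least $1-\delta/2$, every $f'$ for which $(\Qs,f')$ is separated has a critic of gain at least $1/m$ on its list.

Apply Lemma~\ref{lem:elim} to fresh samples with $\alpha=1/m$. With probability at least $1-2\delta$, the survivors include $\Qs$ and form a $\delta$-solvable set. If the survivors are $\delta$-solvable, draw an answer from a distribution that witnesses this. Otherwise answer arbitrarily. The error probability is at most $3\delta$, and the sample size is $O(m\log(|\cF|/\delta))$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Take a learner of size $m=K_{2\delta}(\cD)\lesssim n/(\eta\delta)$, and let $\cW_{f,f'}$ be its range on the pair $(f,f')$. There are at most $e^{mL}$ inputs. Whenever the learner separates a pair on $D$, its range contains a critic of gain at least $1/m$. Apply Lemma~\ref{lem:elim} with the lists $\bigcup_f\cW_{f,f'}$, and answer as above.
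\end{proof}

\subsection{Discussion}\label{sec:discussion}

We check that the known results appear as special cases. For the upper bounds, consider value estimation and a pair with $|J_f-J_{f'}|>2\varepsilon$. By Lemma~\ref{lem:elim}, it is enough to find a critic of positive gain in a small class.

\paragraph{Completeness and density ratios.}
Let $d^\pi$ be the normalized discounted occupancy measure. Telescoping gives $\E_{d^\pi}[\rho_f]\le(1-\gamma)J_f$, with equality for $\pi=\pi_f$. Hence
\[
\E_{d^{\pi_f}}[b]\le(1-\gamma)(J_{f'}-J_f)\le\E_{d^{\pi_{f'}}}[b].
\]
So one of the two ratios $w=d^\pi/\mu$ has $|\ip wb_\mu|>2(1-\gamma)\varepsilon$. Under concentrability, $\|w\|_\mu^2\le C$. By \eqref{eq:scale}, a multiple of $w$ has gain at least $4(1-\gamma)^2\varepsilon^2/C$, and so does the optimal critic $b$. A density-ratio class supplies the first critic. Completeness supplies the second.

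\paragraph{Pushforward concentrability.}
Following \citet{XJ21}, suppose $\nu(s)\le C\mu(s,a)$ for all $(s,a)$ whenever $\nu$ is $d_0$ or some $P(\cdot\mid x)$. Put $h=|f'-f|$, and let $\beta$ be the largest value of $\E_\nu[\max_ah(s,a)]$ over these $\nu$. Then $\beta>2\varepsilon$. For $t\in[\gamma\beta,(1+\gamma)\beta/2]$, the critic $w=\operatorname{sign}(f'-f)\one\{h>t\}$ satisfies $wb\ge(h-t)_+$ pointwise. Also $\beta\le t+C\,\E_\mu(h-t)_+$. Therefore $\ip wb_\mu\ge(1-\gamma)\varepsilon/C$. A grid of thresholds gives a small class, and hence a polynomial bound.

\paragraph{The planted subset barrier.}
Take the dynamics of the first subfamily in the main construction of \citet{FKSX22}, with their $\mu$ and their two candidates, rescaled. The overlap is $1/4$: every intermediate state moves to the terminal state they call $Y$ with at least that probability, and the only other unknown transition is exempt. On the support of $\mu$, the function $b$ is a constant on the planted half of the intermediate states, its negative on the other half, and zero elsewhere.

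Pair up the intermediate states and plant one state of each pair at random. By Hoeffding's inequality and \eqref{eq:scale}, for any class $\cW$ there is a planted set on which all its critics have gain $O(\log(2|\cW|)/|\cS|)$. Applying this to the range of a learner gives $1/m\lesssim mL/|\cS|$. So $N\gtrsim K\gtrsim\sqrt{|\cS|/L}$, which is their barrier in our reward model.

\paragraph{Why is overlap needed?}
Let $\mu=d_0$ be uniform on a large set of states, each of which moves deterministically to one of two absorbing states. Let $f=0$. Let $f'$ equal a small constant $c$ on the large set, and $0$ and $2c/\gamma$ on the absorbing states. Then $b=\Delta=\pm c$ is an arbitrary sign pattern, and the preceding calculation gives $K\gtrsim\sqrt{|\cS|/L}$. Yet $\E[r\Delta]$ is $0$ when $\Qs=f$ and $c^2$ when $\Qs=f'$, so $N=O(1/c^2)$. The next state reveals $b(x)$, and nothing has to be predicted. By Theorem~\ref{thm:cert}, a certified algorithm still needs polynomially many samples in $|\cS|$.

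\subsection{Extensions}

The usual objective $J(\pi^\star)-J(\widehat\pi)$ depends on $P$ as well as on $\Qs$, so it is not a task in our sense. Critics characterize it too when the candidates have an action gap. No coverage condition is needed.

\begin{proposition}[Policy optimization]\label{prop:policy}
Let $\cD$ have overlap $\eta$, and suppose $V_f(s)-f(s,a)\ge\zeta>0$ for all $f\in\cF$, all $s$ and all $a\ne\pi_f(s)$. Put $\varepsilon'=40\varepsilon/(\zeta(1-\gamma))$.
\begin{enumerate}
\item Suppose an algorithm with $n$ samples returns a stationary policy with $J(\pi^\star)-\E J(\widehat\pi)\le\varepsilon$ on all instances over $\cD$. Then there are $|\cS|$ critic learners of size $m=O(n/\eta)$ such that one of them separates $(f,f')$ on $D$ whenever $\pi_{f'}$ is not $\varepsilon'$-optimal under $D$ and $\Qs=f$.
\item Given such learners of size $m$, one can find an $\varepsilon'$-optimal policy with probability $1-2\delta$ from $O(m\log(|\cS||\cF|/\delta))$ samples.
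\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:policy}.

\section{Proofs of Theorems \ref*{thm:conc}, \ref*{thm:complete} and \ref*{thm:cert}}\label{sec:rest}

Concentrability lets an adversary add data anywhere. This is the over-coverage of \citet{FKSX22}. In particular, the adversary can add data wherever a critic is wrong, as a boosting algorithm would. An algorithm that withstands over-coverage can therefore be boosted.

\begin{lemma}\label{lem:boost}
Assume the hypothesis of Proposition~\ref{prop:key}, and suppose that $\{\mu:(P,\mu)\in\cD'\}$ is convex and compact for each $P$. Then there are $m=O(n/\eta)$ and a critic class $\cW$ with $\log|\cW|=O(m^3L^2)$ such that, for each $P$, a single $w\in\cW$ satisfies $\ip wb_\mu\ge1/(4m)$ for all $\mu$ with $(P,\mu)\in\cD'$.
\end{lemma}

\begin{proof}
Let $\cW_0$ be the range of the learner in Proposition~\ref{prop:key}, so $\log|\cW_0|\le mL$. Fix $P$. For each admissible choice of $\mu$, some $g\in\cW_0$ has gain at least $1/m$, and hence $\ip gb_\mu\ge1/(2m)$. By the minimax theorem, one convex combination of $\cW_0$ achieves this for all these $\mu$. By Hoeffding's inequality and a union bound over $\cX$, that combination is within $1/(4m)$ in sup norm of an average of $O(m^2L)$ elements of $\cW_0$. Let $\cW$ consist of all such averages, and use $|b|\le1$.
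\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
The distributions with concentrability at most $C$ are exactly those of the form $\bar d_P/C+(1-\kappa_P/C)\lambda$, with $\lambda$ any distribution on $\cX$. So the left side of \eqref{eq:onesided} is the minimum of $\ip wb_\mu$ over them.

For part 1, the critic $\alpha w$ has gain at least $2\alpha^2-\alpha^2=\alpha^2$. Apply Lemma~\ref{lem:elim} and output $J_f$ for any survivor $f$.

For part 2, fix a pair with $|J_f-J_{f'}|>2\varepsilon$. An estimate within $\varepsilon$ of the true value determines $u$. So Lemma~\ref{lem:boost} applies to $\cD_C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Fix $f,f'\in\cF$. Let $\cD'$ consist of the designs with $P\in\cP$ and $\mu$ supported on $\{x:|b^P_{f,f'}(x)|\ge\varepsilon\}$. On $\cI^0(D)$ we have $\Qs=f$. On $\cI^1(D)$ we have $\|f-\cT f\|_\mu=\|b\|_\mu\ge\varepsilon$. So checking whether $f\in\widehat\cF$ finds $u$ with probability $9/10$. Apply Lemma~\ref{lem:boost} and take $\mu$ to be a point mass. For each $P$, some $w$ in a class of log-size $O(m^3L^2)$ then has the sign of $b^P_{f,f'}$ wherever $|b^P_{f,f'}|\ge\varepsilon$.

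Now let $f,f'\in\cF_0$, and write $b^P=b^P_{f,f'}$. Adding $j\varepsilon/(1-\gamma)$ to $f$ changes $b^P$ to $b^P-j\varepsilon$. Assign to each $P$ the tuple $(w_j)_{|j|\le k}$ of critics for these shifted pairs. Suppose that $P$ and $P'$ have the same tuple and $b^P(x)-b^{P'}(x)\ge3\varepsilon$ at some $x$. Then some $j$ with $|j|\le k$ satisfies $b^{P'}(x)+\varepsilon\le j\varepsilon\le b^P(x)-\varepsilon$. This forces $w_j(x)$ to be both positive and negative, a contradiction. So one representative per tuple gives a $3\varepsilon$-cover of $\{b^P:P\in\cP\}$ in sup norm. When $\Qs=f'$, we have $\cT f=f+b^P$. Adding $f$ to the cover and taking the union over pairs gives $\cG$.

For the converse, every $b^P_{f,f'}$ with $f,f'\in\cF$ is within $3\varepsilon$ of a function $g-f_0+j\varepsilon$ with $g\in\cG$, $f_0\in\cF_0$ and $|j|\le2k$. If $\|b\|_\mu\ge4\varepsilon$, this function, clipped, has gain at least $16\varepsilon^2-9\varepsilon^2$. Apply Lemma~\ref{lem:elim}.
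\end{proof}

Without overlap we cannot define $\cI^1(D)$, but $\cI^0(D)$ still makes sense. A certified algorithm must also be safe on designs outside $\cD$. We use an average of designs in $\cD$, which generalizes the reference MDP of \citet{FKSX22}. Appendix~\ref{app:cert} proves the following.

\begin{proposition}\label{prop:cert}
Let $\cD'$ be any family. Suppose a test with $n$ samples rejects with probability at least $9/10$ on $\cI^0(D)$ for all $D\in\cD'$, and with probability at most $1/10$ on every instance with $\Qs=f'$. Then a critic learner of size $O(n^2L)$ separates $(f,f')$ on every $D\in\cD'$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
For the upper bound, let the algorithm of Theorem~\ref{thm:main} abstain when the survivors are not $\delta$-solvable. Its analysis did not use overlap. By Lemma~\ref{lem:elim}, $\Qs$ survives with probability $1-\delta$ on every realizable instance, so the algorithm is certified at level $3\delta$.

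For the lower bound, let $n=N_\delta^{\rm cert}(\cD)$. Define $q_{D,f}$ and $\cD_{f,f'}$ as before, not counting an abstention as an incorrect answer. The same repeated test meets the hypothesis of Proposition~\ref{prop:cert} on $\cD_{f,f'}$ with $O(n/\delta)$ samples. Since $q_{D,f}$ abstains with probability at most $\delta$, the unseparated candidates form a $3\delta$-solvable set. Hence $K_{3\delta}\lesssim(n/\delta)^2L$.
\end{proof}

\section{Conclusion}

Under overlap, prior knowledge about the dynamics and the data helps offline value function approximation exactly to the extent that it helps predict Bellman errors. Completeness, density ratios and pushforward coverage are three ways of supplying such predictions. A planted subset is a way of denying them.

Several questions remain. We do not characterize policy optimization under the usual objective when actions may tie, or uncertified algorithms without overlap. Our lower bounds do not cover rewards known to be independent of the next state. Finally, the results concern i.i.d.\ transitions and are purely statistical. Analogues for trajectory data and for computationally efficient algorithms would be of interest.

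\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem[Alon et~al.(1997)]{ABCH97} N.~Alon, S.~Ben-David, N.~Cesa-Bianchi, and D.~Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. \emph{Journal of the ACM}, 1997.
\bibitem[Antos et~al.(2008)]{ASM08} A.~Antos, C.~Szepesv\'ari, and R.~Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. \emph{Machine Learning}, 2008.
\bibitem[Chamberlain(1987)]{Cha87} G.~Chamberlain. Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics}, 1987.
\bibitem[Chen and Jiang(2019)]{CJ19} J.~Chen and N.~Jiang. Information-theoretic considerations in batch reinforcement learning. \emph{ICML}, 2019.
\bibitem[Fan(1953)]{Fan53} K.~Fan. Minimax theorems. \emph{Proceedings of the National Academy of Sciences}, 1953.
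\bibitem[Foster et~al.(2022)]{FKSX22} D.~J. Foster, A.~Krishnamurthy, D.~Simchi-Levi, and Y.~Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. \emph{COLT}, 2022.
\bibitem[Freund and Schapire(1996)]{FS96} Y.~Freund and R.~E. Schapire. Game theory, on-line prediction and boosting. \emph{COLT}, 1996.
\bibitem[Jia et~al.(2024)]{JRSW24} Z.~Jia, A.~Rakhlin, A.~Sekhari, and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. \emph{COLT}, 2024.
\bibitem[K\"orner and Marton(1977)]{KM77} J.~K\"orner and K.~Marton. Comparison of two noisy channels. \emph{Topics in Information Theory}, 1977.
\bibitem[Kothari and Livni(2018)]{KL18} P.~K. Kothari and R.~Livni. Improper learning by refuting. \emph{ITCS}, 2018.
\bibitem[Liu et~al.(2026)]{LSW26} H.~Liu, B.~Snyder, and C.-Y. Wei. On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107, 2026.
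\bibitem[Makur and Polyanskiy(2018)]{MP18} A.~Makur and Y.~Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. \emph{IEEE Transactions on Information Theory}, 2018.
\bibitem[Mikusheva and Sun(2022)]{MS22} A.~Mikusheva and L.~Sun. Inference with many weak instruments. \emph{Review of Economic Studies}, 2022.
\bibitem[Montanari(2008)]{Mon08} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 2008.
\bibitem[Munos and Szepesv\'ari(2008)]{MS08} R.~Munos and C.~Szepesv\'ari. Finite-time bounds for fitted value iteration. \emph{JMLR}, 2008.
\bibitem[Polyanskiy and Wu(2017)]{PW17} Y.~Polyanskiy and Y.~Wu. Strong data-processing inequalities for channels and Bayesian networks. \emph{Convexity and Concentration}, 2017.
\bibitem[Raghavendra and Tan(2012)]{RT12} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
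\bibitem[Tkachuk et~al.(2024)]{TWS24} V.~Tkachuk, G.~Weisz, and C.~Szepesv\'ari. Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. \emph{NeurIPS}, 2024.
\bibitem[Uehara et~al.(2020)]{UHJ20} M.~Uehara, J.~Huang, and N.~Jiang. Minimax weight and Q-function learning for off-policy evaluation. \emph{ICML}, 2020.
\bibitem[Vadhan(2017)]{Vad17} S.~Vadhan. On learning vs.\ refutation. \emph{COLT}, 2017.
\bibitem[van~der Laan and Kallus(2026)]{LK26} L.~van~der Laan and N.~Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375, 2026.
\bibitem[Wang et~al.(2021)]{WFK21} R.~Wang, D.~P. Foster, and S.~M. Kakade. What are the statistical limits of offline RL with linear function approximation? \emph{ICLR}, 2021.
\bibitem[Xie and Jiang(2020)]{XJ20} T.~Xie and N.~Jiang. $Q^\star$ approximation schemes for batch reinforcement learning: A theoretical comparison. \emph{UAI}, 2020.
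\bibitem[Xie and Jiang(2021)]{XJ21} T.~Xie and N.~Jiang. Batch value-function approximation with only realizability. \emph{ICML}, 2021.
\bibitem[Xie et~al.(2023)]{XFBJK23} T.~Xie, D.~J. Foster, Y.~Bai, N.~Jiang, and S.~M. Kakade. The role of coverage in online reinforcement learning. \emph{ICLR}, 2023.
\bibitem[Zanette(2021)]{Zan21} A.~Zanette. Exponential lower bounds for batch reinforcement learning: Batch RL can be exponentially harder than online RL. \emph{ICML}, 2021.
\bibitem[Zanette(2023)]{Zan23} A.~Zanette. When is realizability sufficient for off-policy reinforcement learning? \emph{ICML}, 2023.
\bibitem[Zanette and Wainwright(2022)]{ZW22} A.~Zanette and M.~J. Wainwright. Bellman residual orthogonalization for offline reinforcement learning. \emph{NeurIPS}, 2022.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref*{lem:compare}}\label{app:compare}

We first compare single observations. Let $O$ be any collection of observations that is independent of the new ones given $(D,U)$. We claim that
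\begin{equation}\label{eq:lessnoisy}
I(U;\text{RL sample}\mid O)\le\frac{16}{\eta}\,I(U;\text{transition, labelled point}\mid O).
\end{equation}

\paragraph{A linear parameterization.}
Put $\sigma(x)=U\mu(x)b(x)$ and $\theta=(D,\sigma)$. The laws of the three observations are
\begin{gather*}
p_{\rm RL}(x,s',r)=\tfrac12\big[D(x,s')(1+r\rho_f(x,s'))+r\,\sigma(x)P_0(s'\mid x)\big],\\
p_{\rm tr}(x,s')=D(x,s'),\qquad p_{\rm lab}(x,\ell)=\tfrac12[\mu(x)+\ell\sigma(x)].
\end{gather*}
All three are linear in $\theta$, since $\mu$ is the marginal of $D$. The following constraints are also linear, so they hold on the convex hull of the possible values of $\theta$:
\begin{itemize}
\item $p_{\rm RL}\ge D/4$ and $p_{\rm lab}\le\mu$;
\item $\sigma(x)=0$ at exempt pairs, and $D(x,s')\ge\eta\,\mu(x)P_0(s'\mid x)$ at all others.
\end{itemize}

\paragraph{Comparing divergences.}
Move along a segment $\theta_t=\theta_0+t(\theta_1-\theta_0)$ in this hull, and use dots for derivatives in $t$. For each of the three laws put $\Phi=\sum\dot p^2/p$, summed over its support. Using $(a+a')^2\le2a^2+2a'^2$,
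\[
\sum_{r=\pm1}\dot p_{\rm RL}^2\le(1+\rho_f^2)\dot D^2+\dot\sigma^2P_0^2 .
\]
Dividing by $D/4$ and using overlap gives
\[
\Phi_{\rm RL}\le5\,\Phi_{\rm tr}+\frac4\eta\sum_x\frac{\dot\sigma(x)^2}{\mu(x)} .
\]
On the other hand, $\Phi_{\rm lab}\ge\sum_{x,\ell}(\dot\mu+\ell\dot\sigma)^2/(4\mu)\ge\sum_x\dot\sigma^2/(2\mu)$. Hence $\Phi_{\rm RL}\le(8/\eta)(\Phi_{\rm tr}+\Phi_{\rm lab})$.

When $p(\theta_1)\ll p(\theta_0)$, Taylor's formula gives
\[
\KL(p(\theta_1)\,\|\,p(\theta_0))=\int_0^1(1-t)\,\Phi(\theta_t)\,dt .
\]
So the same inequality holds for the three KL divergences.

Now take $\theta_0=\E[\theta\mid O]$ and $\theta_1=\E[\theta\mid O,U]$. By linearity, $p(\theta_0)$ and $p(\theta_1)$ are the conditional laws of a new observation given $O$ and given $(O,U)$. Their expected divergence is the conditional mutual information. Each of the two resulting terms on the right is at most the information in the pair. This proves \eqref{eq:lessnoisy}.

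\paragraph{Completing the proof.}
A \emph{thinned} sample is an RL sample with probability $\eta/16$, and blank otherwise. Its conditional information is $\eta/16$ times that of an RL sample. Start with $M$ thinned samples, and replace them one at a time by a transition and a labelled point. By \eqref{eq:lessnoisy} and the chain rule, no replacement decreases the information about $U$.

The number of non-blank samples is binomial with mean at least $16n$. By Chebyshev's inequality it is at least $n$ with probability $9/10$. Run the test if so, and guess otherwise. This finds $U$ with error at most $0.15$. Fano's inequality shows that the thinned samples carry information at least $\log2-0.423>1/4$. \qed

\section{Proof of Lemma \ref*{lem:predict}}\label{app:predict}

\paragraph{The information comes from the labels.}
Let $\varphi(j,t)$ be the information about $U$ in $j$ transitions and $t$ labelled points. It is nondecreasing in $j$ and at most $\log2$. Also $\varphi(j,0)=0$, since $D$ is independent of $U$.

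The location $x$ of a new labelled point has the same law as the first coordinate of a new transition. So, given $j$ transitions and $t$ labelled points, it carries information at most $\varphi(j+1,t)-\varphi(j,t)$. The sum of these differences over $0\le t<M$ and $M\le j<9M$ is at most $M\log2$. Fix a $j$ in this range for which the sum over $t$ is at most $1/8$.

Let $\cH_t$ consist of $j$ transitions and the first $t$ labelled points. Since $\varphi(j,M)\ge1/4$, the chain rule gives
\begin{equation}\label{eq:labels}
\sum_{t=1}^MI(U;\ell_t\mid\cH_{t-1},x_t)\ge1/8 .
\end{equation}

\paragraph{The labels are predictable.}
Write $\E_1$ for expectation given $U=1$, including the draw of $D$. Define
\begin{gather*}
g_t(x)=\E_1[\ell_t\mid\cH_{t-1},x_t=x],\qquad B_t=\E_1[g_t(x_t)^2\mid\cH_{t-1}],\\
a_t=\one\{B_1+\dots+B_{t-1}<1\},\qquad\Gamma=\sum_{t=1}^Ma_tB_t\le2 .
\end{gather*}
We set $g_t(x)=0$ if $x$ has conditional probability zero. We bound the left side of \eqref{eq:labels} in terms of $\E_1\Gamma$.

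When $U=0$ the label is uniform. Taking the uniform law as a reference, the information in $\ell_t$ at given values of $(\cH_{t-1},x_t)$ is at most $\Prob(U=1\mid\cH_{t-1},x_t)\,g_t(x_t)^2$. Here we bounded KL by $\chi^2$. So the steps with $a_t=1$ contribute at most $\frac12\E_1\Gamma$.

For the remaining steps, $\tau=\sum_ta_t$ is a stopping time, and $\Gamma\ge1$ on $\{\tau<M\}$. Let $p=\Prob(U=1\mid\cH_\tau)$. The information gained after $\tau$ is at most the posterior entropy of $U$ at that time, which is at most $2\sqrt p$. So these steps contribute at most
\[
2\,\E\big[\one\{\tau<M\}\sqrt p\,\big]\le2\sqrt{\Prob(\tau<M,\ U=1)}\le\sqrt{2\,\E_1\Gamma}.
\]
Thus $\frac18\le\frac12\E_1\Gamma+\sqrt{2\E_1\Gamma}$, which forces $\E_1\Gamma\ge1/200$.

\paragraph{Averaging the predictions.}
When $U=1$, a labelled point can be simulated from a transition by drawing $\ell$ with mean $\Delta(x,s')$. So a randomized rule with $j+M\le10M$ transitions can output
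\[
\widehat g=\frac1M\sum_{t=1}^Ma_tg_t .
\]
Then $Y=\sum_ta_t\ip{g_t}{b}_\mu$. By convexity $Z\le\sum_ta_t\|g_t\|_\mu^2$, so $\E_1Z\le\E_1\Gamma\le2$.

Let $G=\sum_ta_tg_t(x_t)\ell_t$. Its $t$-th term has conditional mean $a_tB_t$ given $\cH_{t-1}$, and $a_t\ip{g_t}{b}_\mu$ given $(\cH_{t-1},D)$. So $G-\Gamma$ and $G-Y$ are sums of martingale differences, each in its own filtration. Each has second moment at most $\E_1\sum_ta_tg_t(x_t)^2=\E_1\Gamma\le2$. Hence $\E_1Y=\E_1\Gamma\ge1/200$ and $\E_1Y^2\le(2+2\sqrt2)^2<24$. \qed

\section{Proof of Lemma \ref*{lem:minimax}}\label{app:minimax}

Let $\omega=1/10400$, and give a rule the payoff $\E[Y-\omega(Y^2+Z)]$. By \eqref{eq:moments}, for every prior some rule has payoff at least $1/400$. The payoff is concave in the critic, so averaging out the rule's internal randomness does not lower it.

Deterministic rules on $m_0$ transitions form a compact convex set of finite dimension. The payoff is concave and continuous in the rule, and linear in the prior. By the minimax theorem \citep{Fan53}, one deterministic rule satisfies, for every $D\in\cD'$,
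\[
y:=\E_DY\ge\frac1{400}+\omega\,\E_D[Y^2+Z].
\]

Run it on $k=6400/\omega$ independent blocks. Let $\bar g$ be the average output, with $\bar Y,\bar Z$ as in \eqref{eq:YZ}. Then $\bar Y$ has mean $y$ and variance at most $y/(\omega k)$, so $\Prob(\bar Y<y/2)\le4/(\omega ky)\le1/4$. By convexity $\E\bar Z\le y/\omega$, so $\Prob(\bar Z>4y/\omega)\le1/4$. With probability at least $1/2$ neither event occurs, and then
\[
\gain_D\Big(\frac\omega8\bar g\Big)=\frac1M\Big(\frac\omega4\bar Y-\frac{\omega^2}{64}\bar Z\Big)\ge\frac{\omega y}{16M}\ge\frac{\omega}{6400M}.
\]
This proves the lemma. \qed

\section{Proof of Lemma \ref*{lem:elim}}\label{app:elim}

Let $\xi=g(x)(\rho_{f'}-r)-g(x)^2/4$. Since $|\rho_{f'}-r|\le9/8$, we have $|\xi|\le\frac{11}8|g(x)|$ and $\E\xi^2\le2\|g\|_\mu^2$. We use $e^v\le1+v+v^2$ for $|v|\le1$.

If $f'=\Qs$, then $\E\xi=-\|g\|_\mu^2/4$, so $\E e^{\xi/8}\le1$. Markov's inequality and a union bound over the list give the first claim.

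If $g$ has gain at least $\alpha$ for $(\Qs,f')$, then $\E\xi=\ip gb_\mu-\|g\|_\mu^2/4\ge\alpha/2+\|g\|_\mu^2/4$. Hence $\E e^{-\xi/8}\le1-\alpha/16$. By Markov's inequality, $f'$ survives with probability at most $(k/\delta)e^{-n\alpha/16}\le\delta/(2|\cF|)$. Take a union bound over $f'$. \qed

\section{Proof of Proposition \ref*{prop:policy}}\label{app:policy}

Fix $D$ and $(f,f')$. Follow $\pi_f$ from $d_0$, and let $\tau$ be the first time at which $\pi_f(s_\tau)\ne\pi_{f'}(s_\tau)$. Put $\nu(s)=\E[\gamma^\tau\one\{\tau<\infty,\,s_\tau=s\}]$, with total mass $|\nu|$. The measure $\nu$ is symmetric in $f$ and $f'$. The returns of the two greedy policies differ by at most $2|\nu|/(1-\gamma)$. So if $\pi_{f'}$ is not $\varepsilon'$-optimal when $\Qs=f$, then $|\nu|>20\varepsilon/\zeta$.

Let $\Qs=f$ and let $\pi$ be stationary. By the performance difference identity, $\pi$ loses at least $\zeta\,\E\gamma^T$, where $T$ is the first time it deviates from $\pi_f$. To generate $T$, draw actions from $\pi$ along a trajectory of $\pi_f$ and record the first mismatch. A mismatch at time $\tau$ implies $T\le\tau$. Therefore
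\[
J(\pi^\star)-J(\pi)\ge\zeta\sum_s\nu(s)\big(1-\pi(\pi_f(s)\mid s)\big).
\]
The same holds with $f'$ in place of $f$.

For each state $s$, define a test: run the algorithm, draw $a\sim\widehat\pi(\cdot\mid s)$, and declare $u=0$ if $a=\pi_f(s)$. Let $e_u(s)$ be its error on $\cI^u(D)$. The display gives $\sum_s\nu(s)(e_0(s)+e_1(s))\le2\varepsilon/\zeta$. If $|\nu|>20\varepsilon/\zeta$, then some $s$ has $e_0(s)+e_1(s)\le1/10$.

For each $s$, apply Proposition~\ref{prop:key} to the designs on which the test for $s$ has both errors at most $1/10$. This proves part 1. For part 2, run the upper bound of Theorem~\ref{thm:main} with all $|\cS|$ learners on the same blocks, and return the greedy policy of any survivor. \qed

\section{Proof of Proposition \ref*{prop:cert}}\label{app:cert}

Fix a prior on $\cD'$. By Lemma~\ref{lem:minimax} with $M=n$, it suffices to find a rule with $O(n^2L)$ transitions that satisfies \eqref{eq:moments}.

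\paragraph{Conditioning until the data look independent.}
Let $z_1,z_2,\dots$ be transitions from $D$. They are exchangeable, so $h_t=H(z_{t+1}\mid z_{1:t})\in[0,L]$ is nonincreasing. For every $m_0$ and $j$, telescoping gives $\sum_{t<m_0}(h_t-h_{t+j})\le jL$. With $m_0=\lceil150n^2L\rceil$, some $t<m_0$ therefore satisfies
\begin{equation}\label{eq:pin}
\sum_{j=0}^{n-1}(h_t-h_{t+j})+n^2(h_t-h_{t+1})\le\frac1{100}.
\end{equation}
Fix this $t$. Let $\bar D=\E[D\mid z_{1:t}]$, with marginal $\bar\mu$. Complete its kernel arbitrarily off the support of $\bar\mu$, and put $\bar b(x)=\E_{\bar D}[\Delta\mid x]$. The sum in \eqref{eq:pin} equals
\[
\E\,\KL\big(\operatorname{law}(z_{t+1:t+n}\mid z_{1:t})\,\big\|\,\bar D^{\otimes n}\big),
\]
and $h_t-h_{t+1}$ is the same quantity for two transitions.

\paragraph{The average design has a Bellman error.}
In $\cI^0$, rewards are generated from transitions by a rule that does not depend on the design. By Pinsker's inequality, the test rejects on $\cI^0(\bar D)$ with average probability at least $0.9-\sqrt{1/200}>0.8$.

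Now give the design $\bar D$ rewards in $\{-1,1\}$ with mean $\rho_f(x,s')+\bar b(x)$. This instance has $\Qs=f'$, so the test rejects on it with probability at most $0.1$. Its KL divergence from $\cI^0(\bar D)$ is at most $\E_{\bar D}[\bar b^2/(1-\rho_f^2)]\le2\|\bar b\|_{\bar\mu}^2$ per sample. Put $\Gamma=\min\{1,n\|\bar b\|_{\bar\mu}^2\}$. The laws of the two datasets are then within $\sqrt\Gamma$ in total variation. Hence $\E\sqrt\Gamma\ge0.7$, and $\E\Gamma\ge0.49$.

\paragraph{Completing the proof.}
Output $\widehat g=\bar b/\max\{1,n\|\bar b\|_{\bar\mu}^2\}$. Then $\E[Y\mid z_{1:t}]=\Gamma$ and $\E[Z\mid z_{1:t}]\le1$. It remains to bound $\E Y^2$.

Put $\psi(x,s')=\widehat g(x)\Delta(x,s')$, so that $Y=n\,\E_D\psi$. We have $|\psi|\le1$, $\E_{\bar D}\psi=\Gamma/n$ and $\E_{\bar D}\psi^2\le1/n$. Let $\Pi_1$ be the conditional law of the next two transitions, let $\Pi_0=\bar D^{\otimes2}$, and let $v^2=\sum(\sqrt{\Pi_1}-\sqrt{\Pi_0})^2\le\KL(\Pi_1\|\Pi_0)$. Expand
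\[
\Pi_1=\Pi_0+2\sqrt{\Pi_0}\big(\sqrt{\Pi_1}-\sqrt{\Pi_0}\big)+\big(\sqrt{\Pi_1}-\sqrt{\Pi_0}\big)^2,
\]
and apply Cauchy--Schwarz to the middle term. This gives
\[
\E[Y^2\mid z_{1:t}]=n^2\,\E_{\Pi_1}[\psi(z)\psi(z')]\le n^2\Big(\frac1{n^2}+\frac{2v}{n}+v^2\Big)\le2+2n^2v^2 .
\]
By \eqref{eq:pin}, $n^2\E v^2\le1/100$. So $\E[Y^2+Z]\le4$, and \eqref{eq:moments} holds. \qed

\end{document}
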